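# Rejection Rates of Conditional Importance Sampling with One Cauchy–Schwarz Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional importance sampling (CIS) is the Markov kernel used by Markovian score climbing to minimize the inclusive Kullback-Leibler (KL) divergence. The main theorem of *Inclusive Variational Inference with Independent Metropolis-Hastings* bounds its average rejection rate from below in terms of that divergence. This paper shows that **the theorem is false as printed, so no proof at full strength exists**. We prove a corrected version with one Cauchy–Schwarz inequality and one Jensen inequality. It has the same assumption and leading term, and its remainder is no larger than the one the original argument reaches before its faulty step. We also recover the printed inequality above an asymptotically sharp threshold on the number of proposals.

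## 1 Introduction

Inclusive variational inference (VI) fits a density $q$ to a posterior $p$ by minimizing $D=D_{\mathrm{KL}}(p\parallel q)$. Markovian score climbing (MSC, Naesseth et al. 2020) obtains the required gradients from a CIS chain that draws $N$ proposals from $q$ per transition. How often this chain rejects affects both the bias and the variance of the gradients.

Anonymous (n.d.), hereafter *the source*, bases its bias-variance tradeoff on its Theorem 3. If $\sup p/q=M<\infty$, that theorem asserts that the average rejection rate satisfies $r\ge(1+Ne^{-D})^{-1}-\delta$ for some $0\le\delta\le Me^{-2D}$. Equivalently,

$$r\;\ge\;\frac{1}{1+Ne^{-D}}-\frac{M}{e^{2D}}.\tag{1}$$

Inequality (1) has counterexamples for every $N$. It becomes true when the numerator $M$ is replaced by the posterior variance of $p/q$, and it then has a proof of a few lines.

**Contribution Summary** **(i)** We disprove (1) (**Section 3.1**). **(ii)** We give a short proof of the corrected theorem (**Section 3.2**). **(iii)** We prove (1) as printed for $N\ge(1+D)e^D$, and show that this threshold is asymptotically sharp (**Section 3.3**). **(iv)** We find the smallest possible rejection rate for fixed $N$ and large $M$ (**Section 3.4**). The proof of (ii) uses none of the other results.

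## 2 Background and Motivation

### 2.1 The Average Rejection Rate

Throughout, $N\ge1$ and the weight $w=p/q$ satisfies $\sup w=M<\infty$. From a state $\mathbf z^{(0)}$, CIS draws $\mathbf z^{(1)},\dots,\mathbf z^{(N)}$ independently from $q$. It then selects $i\in\{0,\dots,N\}$ with probability proportional to $w(\mathbf z^{(i)})$. Selecting $i=0$ is a *rejection*. The normalizing constant of the posterior cancels from these probabilities, so we take it to be one.

At stationarity $\mathbf z^{(0)}\sim p$. Write $W=w(\mathbf z^{(0)})$ and $S=\sum_{i=1}^N w(\mathbf z^{(i)})$. These variables are independent, $0<W\le M$ almost surely, and

$$r=\mathbb E\left[\frac{W}{W+S}\right],\qquad \mathbb E[S]=N,\qquad \mathbb E[\log W]=D\in[0,\log M].\tag{2}$$

We denote the mean and variance of $W$ by $\mu$ and $\sigma^2$.

### 2.2 The Proof Until Now

**Bounding a Jensen Gap** The source first eliminates $S$ by Jensen's inequality. The resulting function of $W$ is concave, so passing to $\mu$ leaves a Jensen gap $\delta$. The source controls this gap with two results of Liao & Berg (2019) and a limit computation, reaching $\delta\le\sigma^2/\mu^2$. It then bounds $\sigma^2$ by the inequality of Bhatia & Davis (2000).

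**A factor is lost in the last step.** Equation (86) of the source gives $\sigma^2\le(M-\mu)\mu$, whereas its Equation (87) uses $\sigma^2<M$. With the factor restored, the argument yields only $\delta\le Me^{-D}-1$.

## 3 Rejection Rates of Conditional Importance Sampling

### 3.1 Failure of the Printed Bound

No alternative argument can close this gap.

**Proposition 1.** *For every $N\ge1$, there are positive densities $p,q$ on $[0,1]$ with $M<\infty$ such that $r\le7/8$, while the right side of (1) exceeds $0.92$. Moreover, for any fixed $N$, $C>0$ and $\kappa>1$, inequality (1) remains false with the remainder $CMe^{-\kappa D}$.*

*Proof.* See Appendix A.1.

In the example, $q$ severely undercovers three quarters of the posterior, which makes $D$ large. From the remaining quarter, the chain still moves with probability at least $1/2$.

### 3.2 The Corrected Bound

**The denominator can be cancelled.** Multiplying $W/(W+S)$ by $W(W+S)$ gives $W^2$, and independence gives the mean of the second factor. The Cauchy–Schwarz inequality therefore handles $W$ and $S$ together, with no Jensen gap to estimate.

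**Theorem 1.** *The average rejection rate of CIS with $N$ proposals satisfies*

$$r\;\ge\;\frac{1}{1+Ne^{-D}+\sigma^2/\mu^2}\;\ge\;\frac{1}{1+Ne^{-D}}-\delta,\tag{3}$$

*where*

$$0\;\le\;\delta=\frac{\sigma^2}{\mu^2+\sigma^2}\;\le\;\min\left\{\frac{\sigma^2}{e^{2D}},\;1-\frac{e^D}{M}\right\}.\tag{4}$$

*Proof.* See Appendix A.2.

This remainder is at most $\sigma^2/\mu^2$ and at most $Me^{-D}-1$, so both valid bounds of Section 2.2 follow. Inequality (1) follows whenever $\sigma^2\le M$, which covers every case where the source's last step is legitimate.

### 3.3 Recovering the Printed Bound with More Proposals

A large enough computational budget restores (1) without any condition on $\sigma^2$.

**Theorem 2.** *(i) If $N\ge(1+\log M-D)e^D$, then $r\ge(1+Ne^{-D})^{-1}$.*

*(ii) If $N\ge(1+D)e^D$, then (1) holds.*

*(iii) For every $c\in(0,1)$ and all sufficiently large $D$, some pair $p,q$ with divergence $D$ and bounded weight violates (1) at $N=\lfloor cDe^D\rfloor$.*

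*Proof.* See Appendix A.3.

### 3.4 The Worst Case for a Fixed Budget

**Does a large divergence force rejection?** The source uses (1) to argue that rejection stays frequent while $D$ is large. For fixed $N$, the quantity that governs such a guarantee is $D/\log M$.

**Theorem 3.** *Let $L=\log M\ge1$ and $0<D<L$. Let $r_*$ be the infimum of $r$ over all pairs with maximal weight $M$ and divergence $D$. Then*

$$-\frac{1+\log(NL)}{L}\;\le\;r_*-\frac{1+ND/L}{N+1}\;\le\;\frac1{eL}.\tag{5}$$

*Proof.* See Appendix A.4.

Thus, for fixed $N$ and $D\to\infty$, the values of $D$ and $M$ force $r\to1$ if and only if $D/\log M\to1$.

## 4 Evaluations

**Setup** We evaluate the example of Proposition 1 at $N=1$. Its weights are $M=1024$ and $1024/4093$, with posterior probabilities $3/4$ and $1/4$. Writing $u=3/4096$ for the proposal probability of the larger weight,

$$r=\frac34\left(\frac u2+(1-u)\frac{4093}{4094}\right)+\frac14\left(\frac{u}{4094}+\frac{1-u}{2}\right).$$

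**Results** Table 1 shows that the printed lower bound exceeds the true rate. Here $\sigma^2\approx1.97\times10^5$, which is far above $M$.

Table 1: Rejection Rate and Bounds, Rounded to Three Decimals

| First bound in (3) | Exact $r$ | Right side of (1) |
|:-:|:-:|:-:|
| 0.746 | 0.874 | 0.930 |

## 5 Related Works

**Analyses of CIS** The kernel is a special case of particle MCMC (Andrieu et al., 2010), and is also called iterated sampling importance resampling. Andrieu et al. (2018) study its uniform ergodicity, and Bertholom et al. (2026) obtain its exact uniform convergence rate. Kim et al. (2022) analyze its mixing rate and gradient variance within MSC. The closest work is the source, from which we take the problem and the leading term of (3). We know of no other proof or earlier correction of its Theorem 3.

**Pointwise Rejection Bounds** The inequality $\mathbb E[W/(W+S)\mid W]\ge W/(W+N)$ is Proposition 3 of the source. It also appears in Laitinen & Vihola (2025, Lemma 47), and Yassaee et al. (2013) use the same Jensen step for stochastic decoders. We rederive it for Theorem 2, but Theorem 1 does not need it. The tool behind Theorem 1, $\mathbb E[X^2/Y]\ge\mathbb E[X]^2/\mathbb E[Y]$, is the classical Engel form of Cauchy–Schwarz.

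**Importance Sampling and the KL Divergence** The comparison $\mu\ge e^D$ is standard (Agapiou et al., 2017) and is Lemma 1 of the source. Chatterjee & Diaconis (2018) show that about $e^D$ samples are necessary and sufficient for importance sampling when $\log W$ is concentrated. The proof of Theorem 3 borrows their device of splitting the weights at a threshold. Flamich & Wells (2024, Appendix B) use two-valued log-weights to show the limitations of such bounds without concentration. Our examples rest on the same idea.

## 6 Conclusions

The source's rejection rate theorem cannot be proved as stated, because it fails for every number of proposals. With the weight variance in the remainder, it follows directly from the Cauchy–Schwarz and Jensen inequalities. The printed form holds once the budget reaches $(1+D)e^D$. For a fixed budget and large $M$, the guaranteed rejection rate is asymptotically affine in $D/\log M$.

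## References

Sergios Agapiou, Omiros Papaspiliopoulos, Daniel Sanz-Alonso, and Andrew M. Stuart. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 32(3), 2017.

Christophe Andrieu, Arnaud Doucet, and Roman Holenstein. Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society: Series B*, 72(3):269–342, 2010.

Christophe Andrieu, Anthony Lee, and Matti Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24(2), 2018.

Anonymous. Inclusive variational inference with independent Metropolis-Hastings. Manuscript under double-blind review, n.d.

François Bertholom, Randal Douc, and François Roueff. Theoretical comparison of independent-based samplers. *arXiv:2612.35556*, 2026.

Rajendra Bhatia and Chandler Davis. A better bound on the variance. *The American Mathematical Monthly*, 107(4):353–357, 2000.

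Sourav Chatterjee and Persi Diaconis. The sample size required in importance sampling. *The Annals of Applied Probability*, 28(2), 2018.

Gergely Flamich and Lennie Wells. Some notes on the sample complexity of approximate channel simulation. *arXiv:2405.04363*, 2024.

Kyurae Kim, Jisu Oh, Jacob R. Gardner, Adji Bousso Dieng, and Hongseok Kim. Markov chain score ascent: A unifying framework of variational inference with Markovian gradients. In *Advances in Neural Information Processing Systems*, volume 35, 2022.

Pietari Laitinen and Matti Vihola. Iterated sampling importance resampling with adaptive number of proposals. *arXiv:2512.00220*, 2025.

J. G. Liao and Arthur Berg. Sharpening Jensen's inequality. *The American Statistician*, 73(3):278–281, 2019.

Christian Naesseth, Fredrik Lindsten, and David Blei. Markovian score climbing: Variational inference with KL(p||q). In *Advances in Neural Information Processing Systems*, volume 33, 2020.

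Mohammad Hossein Yassaee, Mohammad Reza Aref, and Amin Gohari. A technique for deriving one-shot achievability results in network information theory. *arXiv:1303.0696*, 2013.

## A Proofs

### A.1 Failure of the Printed Bound

*Proof of **Proposition** 1.* For $M>1$ and $\theta\in(0,1)$, put $b=(1-\theta)/(1-\theta/M)$, so that $1-\theta<b<1$. Let $p$ be uniform on $[0,1]$. Let $q=1/M$ on $[0,\theta]$ and $q=1/b$ on $(\theta,1]$. Then $q$ integrates to one, and the weights on the two intervals are $M$ and $b$. Hence

$$D=\theta\log M+(1-\theta)\log b\;\ge\;\theta\log M+(1-\theta)\log(1-\theta)\;\ge\;\theta\log M-\frac1e.\tag{6}$$

Every proposal has weight at least $b$, so $W/(W+S)\le1/(N+1)$ when $W=b$. Therefore

$$r\le\theta+\frac{1-\theta}{N+1}=\frac{1+N\theta}{N+1}\le\frac{1+\theta}2.\tag{7}$$

Take $\theta=3/4$ and $M=1024N^2$. Then $r\le7/8$, and the first inequality in (6) gives $e^D\ge M^{3/4}/\sqrt2=128N^{3/2}$. It follows that

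$$\frac1{1+Ne^{-D}}-\frac M{e^{2D}}\;\ge\;\frac{128}{129}-\frac1{16}\;>\;0.92.$$

For the second claim, fix $\theta\in(1/\kappa,1)$ and let $M\to\infty$. By (6), both $Ne^{-D}$ and $CMe^{-\kappa D}$ tend to zero. The proposed lower bound thus tends to one, contradicting (7). □

### A.2 The Corrected Bound

*Proof of **Theorem** 1.* By the Cauchy–Schwarz inequality and the independence of $W$ and $S$,

$$\mu^2\;\le\;\mathbb E\left[\frac W{W+S}\right]\mathbb E\big[W(W+S)\big]\;=\;r\,(\mu^2+\sigma^2+N\mu).$$

Jensen's inequality gives $\mu\ge e^{\mathbb E[\log W]}=e^D$. Writing $A=1+Ne^{-D}\ge1$ and $v=\sigma^2/\mu^2$, we obtain

$$r\;\ge\;\frac1{A+v}\;=\;\frac1A-\frac{v}{A(A+v)}\;\ge\;\frac1A-\frac v{1+v}\;=\;\frac1A-\delta.$$

Finally, $\delta\le v\le\sigma^2e^{-2D}$, and $\mathbb E[W^2]\le M\mu$ gives $\delta=1-\mu^2/\mathbb E[W^2]\le1-e^D/M$. □

### A.3 Recovering the Printed Bound

*Proof of **Theorem** 2.* **(i)** Put $n=Ne^{-D}$ and $Y=\log W-D$. Then $\mathbb E[Y]=0$, and the assumption gives $n\ge1$ and $Y\le n-1$. Define

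$$g(y)=(1+n)(e^y-1)-(e^y+n)y.$$

We have $g(0)=g'(0)=0$ and $g''(y)=(n-1-y)e^y$. Thus $g$ is convex on $(-\infty,n-1]$, which contains zero, and so $g(Y)\ge0$.

Apply Jensen's inequality to the convex map $s\mapsto W/(W+s)$, conditionally on $W$. This gives

$$r\ge\mathbb E\left[\frac{W}{W+N}\right]=\mathbb E\left[\frac{e^Y}{e^Y+n}\right]=\frac1{1+n}+\frac n{(1+n)^2}\,\mathbb E\left[Y+\frac{g(Y)}{e^Y+n}\right]\ge\frac1{1+n}.$$

**(ii)** If $M\ge e^{2D}$, the right side of (1) is negative. Otherwise $\log M-D<D$, and (i) applies.

**(iii)** Set

$$M=\frac{e^{2D}}{D^2},\qquad b=ce^D,\qquad s=\log\frac1c,\qquad\theta=\frac{s}{D-2\log D+s}.$$

For large $D$, we have $M>b>1$ and $\theta\in(0,1)$. Let $p$ be uniform on $[0,1]$. Let $q=1/M$ on $[0,\theta]$ and $q=1/b$ on $(\theta,1]$, with its remaining mass spread uniformly over $(1,2]$. The maximal weight is $M$, and the divergence is $\theta\log M+(1-\theta)\log b=D$.

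The number $K$ of proposals in $(\theta,1]$ is binomial with parameters $N$ and $\beta=(1-\theta)/b$. Hence

$$\mathbb E\left[\frac1{1+K}\right]=\int_0^1(1-\beta+\beta t)^N\,dt\le\frac1{(N+1)\beta}.$$

Since $S\ge bK$ and $N+1>cDe^D$,

$$r\le\theta+(1-\theta)\,\mathbb E\left[\frac1{1+K}\right]\le\theta+\frac b{N+1}\le\frac{s+1+o(1)}D\qquad(D\to\infty).$$

The right side of (1) is at least $(1+cD)^{-1}-D^{-2}=(e^s+o(1))/D$. Since $e^s>s+1$, inequality (1) fails for all large $D$. □

### A.4 The Worst Case for a Fixed Budget

*Proof of **Theorem** 3.* **Upper bound.** In the family of Appendix A.1, the divergence is continuous in $\theta$ and tends to $0$ and $L$ at the two endpoints. Choose $\theta$ so that it equals $D$. Then (6) gives $\theta\le D/L+1/(eL)$, and (7) gives the upper bound in (5).

**Lower bound.** Take any admissible pair, and put $T=NL\ge1$ and $\alpha=\mathbb P(W>T)$. Splitting $\mathbb E[\log W]$ at $T$ gives

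$$D\le\alpha L+\log T.\tag{8}$$

On $\{W>T\}$ we have $W/(W+S)\ge1-S/T$. By independence, this event contributes at least $\alpha(1-N/T)$ to $r$.

Next consider the disjoint event $G$ that all $N+1$ weights are at most $T$. Let $V_0,\dots,V_N$ be the weights of independent draws from $q$, and let $\Sigma$ be their sum. We use the convention $0/0=0$. After changing the law of $\mathbf z^{(0)}$ from $p$ to $q$, the contribution of $G$ to $r$ is

$$\begin{aligned}
\mathbb E\left[\frac{V_0^2}{\Sigma}\mathbf 1_G\right]
&=\frac1{N+1}\,\mathbb E\left[\frac{\sum_{i=0}^NV_i^2}{\Sigma}\mathbf 1_G\right]&&\text{(symmetry)}\\
&\ge\frac{\mathbb E[\Sigma\,\mathbf 1_G]}{(N+1)^2}&&\text{(Cauchy–Schwarz)}\\
&=\frac{(1-\alpha)\,\mathbb P(V_1\le T)^N}{N+1}&&\text{(symmetry and independence)}\\
&\ge\frac{(1-\alpha)(1-N/T)}{N+1}.&&\text{(Markov and Bernoulli inequalities)}
\end{aligned}$$

Adding the two contributions and using $N/T=1/L$ and (8),

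$$r\;\ge\;\left(1-\frac1L\right)\frac{1+N\alpha}{N+1}\;\ge\;\frac{1+N\alpha}{N+1}-\frac1L\;\ge\;\frac{1+ND/L}{N+1}-\frac{1+\log(NL)}{L}.$$

□
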